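# A Short Convergence Proof for a Trust-Region Method for Unconstrained Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Villacorta, Oliveira and Soubeyran proved that their multiobjective trust-region method drives the marginal function $\omega$, a measure of Pareto criticality, to zero. The theorem requires twice continuously differentiable objectives with bounded Hessians, a lower bound on their maximum $\phi$, bounded model matrices and a Cauchy-type decrease of the model. We give a short, self-contained proof for the same algorithm under the same hypotheses. It rests on the observation that $\phi-c\,\omega^2$ does not increase along the iterates, for an explicit constant $c>0$. This comparison of consecutive iterates replaces the classical argument that passes from $\liminf\omega(x^k)=0$ to $\lim\omega(x^k)=0$.

## 1 Introduction

In this work, we simplify the proof of the main theorem of Villacorta et al. [1, Theorem 6.1]. It states that their trust-region method satisfies $\omega(x^k)\to0$, where $\omega$ is the multiobjective counterpart of the norm of the gradient. The hypotheses are a sufficient reduction of the model, bounded Hessians and model matrices, and a lower bound on the maximum $\phi$ of the objectives.

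We first recall how such results are proved. The usual analysis has two stages. The first, which goes back to Powell [2], shows that the radius cannot collapse while the gradient stays away from zero, so that the lower limit of the gradient norms is zero. The second turns the lower limit into a limit, and it has two standard forms.

One form, usually attributed to Thomas [3], builds two interlaced subsequences between which the gradient norm falls from $2\varepsilon$ to $\varepsilon$. It is the one used in Conn et al. [4, Theorem 6.4.6] and in [1]. The other, due to Shultz et al. [5], follows the iterates until they leave a ball on which the gradient is large, see Nocedal and Wright [6, Theorem 4.6]. It is the shortest earlier argument that we know. Both forms must produce an exit index, deal with the two branches of the Cauchy decrease, and compare a path length with a sum of reductions over successful iterations.

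This scheme remains in use, see e.g. Rieussec and Bastin [7, Theorem 2.4] and Antil [8, Theorem 4.6]. Curtis et al. [9] avoid the second stage by tying the radius to the norm of the gradient, which changes the algorithm. For further convergence and complexity results in the multiobjective case, see Grapiglia et al. [10] and Garmanjani [11].

Here we keep the algorithm and replace the whole second stage by the inequality

$$c\left(\omega(x^k)^2-\omega(x^{k+1})^2\right)\le\phi(x^k)-\phi(x^{k+1}).$$

It holds because the Cauchy decrease is, up to a constant, an upper bound for the amount by which $\omega^2$ can fall in one step. It shows at once that $\omega(x^k)$ has a limit. The classical radius argument, which we give in full, then shows that the limit is zero.

The plan of proving that a power of the quantity of interest converges, and only then identifying its limit, is known in other settings. Bottou [12] applies it to the squared gradient norm in stochastic gradient descent, and Tao [13] uses it in a variant of Barbălat's lemma. Our contribution is the inequality above and its use for trust-region methods, which we have not seen elsewhere.

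The paper is organized in the following way. Section 2 fixes the notation, and Section 3 states the method. Section 4 contains two elementary estimates. In Section 5, we prove the inequality and the theorem. The last section compares the proof with earlier ones.

## 2 Preliminaries

Let $I=\{1,\dots,p\}$ and let $F_i:\mathbb R^n\to\mathbb R$, $i\in I$, be twice continuously differentiable. We use the Euclidean norm and the induced matrix norm. The problem is

$$(MOP)\qquad\min\{(F_1(x),\dots,F_p(x))^T:x\in\mathbb R^n\}.$$

A point $x$ is *Pareto critical* if no direction $d$ satisfies $\langle\nabla F_i(x),d\rangle<0$ for all $i\in I$. The marginal function, which comes from Fliege and Svaiter [14], and the scalarization function are

$$\omega(x):=-\min_{\|d\|\le1}\,\max_{i\in I}\,\langle\nabla F_i(x),d\rangle,\qquad\phi(x):=\max_{i\in I}F_i(x).$$

The choice $d=0$ shows that $\omega(x)\ge0$. By scaling $d$, we see that $\omega(x)=0$ exactly when $x$ is Pareto critical.

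As in [1, Remarks 2.1 and 2.2], we suppose throughout that **$\phi$ is bounded below**. Remark 5.2 shows that this standing hypothesis cannot be removed.

## 3 The Trust-Region Method

Given an iterate $x^k$ and a symmetric matrix $H_k$, the model of $\phi$ is

$$m_k(d):=\max_{i\in I}\{F_i(x^k)+\langle\nabla F_i(x^k),d\rangle\}+\tfrac12\langle d,H_kd\rangle.$$

We write $\phi_k:=\phi(x^k)$ and $\omega_k:=\omega(x^k)$. Note that $m_k(0)=\phi_k$.

**TRMP Algorithm** [1].

**Step 0.** Fix $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1$.

**Step 1.** Take $x^0$, $H_0$ and $\Delta_0>0$, and let $k=0$.

**Step 2.** Find $d_k$ with $\|d_k\|\le\Delta_k$ that reduces $m_k$ in the sense of Assumption 1 below.

**Step 3.** Let

$$\rho_k:=\frac{\phi_k-\phi(x^k+d_k)}{m_k(0)-m_k(d_k)}.$$

If $\rho_k\ge\eta_1$, the iteration is *successful* and $x^{k+1}=x^k+d_k$. Otherwise it is *unsuccessful* and $x^{k+1}=x^k$.

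**Step 4.** Choose $H_{k+1}$ and

$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\infty[,&\text{if }\rho_k\ge\eta_2;\\ [\gamma_2\Delta_k,\Delta_k],&\text{if }\eta_1\le\rho_k<\eta_2;\\ [\gamma_1\Delta_k,\gamma_2\Delta_k],&\text{if }\rho_k<\eta_1.\end{cases}\tag{1}$$

Increase $k$ by one and return to Step 2.

**Assumption 1.** *There is $\kappa\in\,]0,1[$ such that, for all $k$,*

$$m_k(0)-m_k(d_k)\ge\kappa\,\omega_k\min\left\{\frac{\omega_k}{\beta_k},\Delta_k\right\},\qquad\text{where }\beta_k:=1+\|H_k\|.$$

**Remark 3.1.** Under Assumption 1, the denominator of $\rho_k$ is nonnegative, and it can vanish only if $x^k$ is Pareto critical. One may stop in that case. To treat all runs as infinite, we set $\rho_k:=0$ instead.

## 4 How Much Can Change in One Step?

The two remaining assumptions of [1] are the following.

**Assumption 2.** *There is $L>0$ such that $\|\nabla^2F_i(x)\|\le L$ for all $x\in\mathbb R^n$ and $i\in I$.*

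**Assumption 3.** *There is $\beta\ge1$ such that $\beta_k\le\beta$ for all $k$.*

We put

$$K:=\max\{2L,\beta\},\qquad c:=\frac{\eta_1\kappa}{K}.$$

The next two estimates are standard.

**Lemma 4.1.** *Under Assumptions 2 and 3, for all $x,y\in\mathbb R^n$ and all $k$,*

$$|\omega(x)-\omega(y)|\le L\|x-y\|,\tag{2}$$

$$\phi(x^k+d_k)-m_k(d_k)\le K\Delta_k^2.\tag{3}$$

*Proof.* Each $\nabla F_i$ is $L$-Lipschitz, so $\langle\nabla F_i(x),d\rangle\le\langle\nabla F_i(y),d\rangle+L\|x-y\|$ when $\|d\|\le1$. Taking the maximum over $i$ and then the minimum over $d$ gives $\omega(y)-\omega(x)\le L\|x-y\|$, and (2) follows by symmetry.

By Taylor's theorem, $F_i(x^k+d_k)\le F_i(x^k)+\langle\nabla F_i(x^k),d_k\rangle+\frac L2\Delta_k^2$. Taking the maximum over $i$,

$$\phi(x^k+d_k)\le m_k(d_k)-\tfrac12\langle d_k,H_kd_k\rangle+\tfrac L2\Delta_k^2\le m_k(d_k)+K\Delta_k^2.\qquad\square$$

## 5 Convergence to Pareto Critical Points

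We begin with the monotonicity property on which the proof rests.

**Proposition 5.1.** *Under Assumptions 1, 2 and 3, the sequences $\{\phi_k\}$ and $\{\phi_k-c\,\omega_k^2\}$ are nonincreasing.*

*Proof.* An unsuccessful iteration changes neither sequence. At a successful one, $\rho_k\ge\eta_1$, Assumption 1 and $\beta_k\le K$ give

$$\phi_k-\phi_{k+1}\ge c\min\{\omega_k^2,\,K\omega_k\Delta_k\}\ge0.\tag{4}$$

The difference $\omega_k^2-\omega_{k+1}^2$ is at most each entry of this minimum. This is clear for the first entry. For the second, $a^2-b^2\le2a(a-b)$ and (2) give

$$\omega_k^2-\omega_{k+1}^2\le2\omega_k(\omega_k-\omega_{k+1})\le2L\omega_k\Delta_k\le K\omega_k\Delta_k.$$

Hence $\phi_k-\phi_{k+1}\ge c\,(\omega_k^2-\omega_{k+1}^2)$. $\square$

**Theorem 5.1** ([1, Theorem 6.1]). *Let $\phi$ be bounded below and let Assumptions 1, 2 and 3 hold. Then*

$$\lim_{k\to\infty}\omega(x^k)=0.$$

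*Proof.* By Proposition 5.1, $\phi_k$ has a finite limit and $\phi_k-c\,\omega_k^2$ has a limit in $[-\infty,\infty[$. Thus $\omega_k$ has a limit in $[0,\infty]$. Suppose that it is not zero. Then there are $\varepsilon>0$ and $N$ such that $\omega_k\ge\varepsilon$ for all $k\ge N$.

Let $\delta:=\kappa(1-\eta_2)\varepsilon/K$ and $k\ge N$. If $\Delta_k\le\delta$, then $\Delta_k\le\omega_k/\beta_k$, and (3) and Assumption 1 give

$$1-\rho_k=\frac{\phi(x^k+d_k)-m_k(d_k)}{m_k(0)-m_k(d_k)}\le\frac{K\Delta_k^2}{\kappa\varepsilon\Delta_k}\le1-\eta_2,$$

so $\Delta_{k+1}\ge\Delta_k$ by (1). If $\Delta_k>\delta$, then (1) gives $\Delta_{k+1}\ge\gamma_1\delta$. By induction,

$$\Delta_k\ge\min\{\Delta_N,\gamma_1\delta\}>0\qquad\text{for all }k\ge N.\tag{5}$$

The minimum in (4) is therefore bounded away from zero for $k\ge N$. Since $\phi_k-\phi_{k+1}\to0$, every sufficiently late iteration is unsuccessful. Then $\Delta_{k+1}\le\gamma_2\Delta_k$ for all large $k$, which contradicts (5). $\square$

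**Remark 5.1.** Under the hypotheses of the theorem, (2) shows that every accumulation point of $\{x^k\}$ is Pareto critical. Moreover, the nonincreasing sequence $\{\phi_k-c\,\omega_k^2\}$ tends to $\phi_*:=\lim_k\phi_k$, so

$$\omega(x^k)^2\le\frac{\max\{2L,\beta\}}{\eta_1\kappa}\,\bigl(\phi(x^k)-\phi_*\bigr)\qquad\text{for all }k.$$

In the scalar case, the argument of [5, 6] reaches a bound of this type by summing reductions up to an exit index. Proposition 5.1 can be viewed as a one-step form of that bound.

**Remark 5.2.** The lower bound on $\phi$ is used in the proofs of [1], where it is presented as a normalization obtained by replacing $F_i$ with $\exp(F_i)$. That replacement need not preserve Assumption 2, and the bound has to be read as a hypothesis. For example, take $n=p=1$, $F_1(x)=x$, $H_k=0$ and $d_k=-\Delta_k$. Assumptions 1, 2 and 3 hold, but $\omega_k=1$ for all $k$.

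## 6 Concluding Remarks

We have proved the convergence theorem of [1] under its original hypotheses, using only Taylor's theorem and the convergence of monotone sequences. As in [1], the matrices $H_k$ may be indefinite, the iterates may be unbounded, and the radius may be enlarged by any amount, or not at all, when $\rho_k\ge\eta_2$.

Lemma 4.1 and the radius argument around (5) are classical, see [4, Section 6.4] and [1, Propositions 5.1, 6.1, 6.2 and 6.4]. We have only trimmed them: one side of the model error suffices, and the case of finitely many successful iterations needs no separate statement.

The substantial simplification is Proposition 5.1. It takes the place of the interlaced subsequences of [1, 4, 8] and of the ball argument of [5, 6]. As a result, the proof selects no subsequence or exit index, estimates no path length, and contains no sum over iterations. Those arguments also apply when $\omega$ is merely uniformly continuous, whereas Proposition 5.1 uses its Lipschitz continuity, which Assumption 2 already provides.
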